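# Inverse maximum capacity path problems with several measured routes: an approximation ratio below $\log n\log\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inverse maximum capacity path problem in an undirected network when several routes, together with their capacities, have been measured. The edge capacities are to be changed within given bounds, at minimum weighted $l_1$ cost, so that they explain all the measurements. This problem contains minimum multicut. We give a randomized algorithm with expected approximation ratio $O(\log n\sqrt{\log\log n\,\log\log\log n})$, running in expected polynomial time with unit-cost real arithmetic. The same ratio holds for $l_1$ fitting of ultrametrics with arbitrary nonnegative weights. To our knowledge this is the first improvement of the ratio $O(\log n\log\log n)$ obtained for that problem by Ailon and Charikar in 2005.

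**Keywords** Inverse min-max network problem · Weighted $l_1$ norm · Bound constraints · Multicut · Ultrametric fitting · Approximation algorithms

## 1 Introduction

An inverse optimization problem asks for the cheapest correction of the data that makes observed solutions optimal. Usually there are many observations. Burton and Toint (1992) already prescribed a whole family of shortest paths, and their problem remains convex however large the family is.

For max-min objectives, the work we know treats one observation. Yang and Zhang (1998) considered unrestricted changes. Yang and Zhang (2007) added bounds and weighted norms, and solved the inverse maximum capacity path problem by minimum cut computations. Single solutions and partial solutions are also the subject of more recent papers, such as Bérczi et al. (2023) and Dong et al. (2026). The application proposed by Yang and Zhang (2007) is to estimate the true capacities of worn links by sending files through a network. Such an experiment reports a route and its capacity, and it will be made for many pairs of nodes. We consider the inverse problem for all of these measurements together.

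If all measured capacities are equal, the problem contains minimum multicut. For multicut the best known ratio is $O(\log n)$, and the natural linear program has integrality gap $\Omega(\log n)$ (Garg et al., 1996). No constant ratio is possible under the Unique Games Conjecture (Chawla et al., 2006). With different capacities we need one multicut for each threshold, and these must be nested.

Nested cuts also arise in fitting ultrametrics. Ailon and Charikar (2011, first published in 2005) obtained the ratio $O(\log n\log\log n)$ there, with the region growing technique of Seymour (1995). Cohen-Addad et al. (2021) reached a constant for unit weights. For arbitrary weights we know of no improvement, and the same ratio is the best known for the weighted number of changed distances (Cohen-Addad et al., 2022). Seymour's technique has recently been revisited for other problems by Anand (2026).

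Our result is that the full factor $\log\log n$ is not needed. We obtain the ratio
$$R(n)=\log n\,\sqrt{\log\log n\,\log\log\log n}$$
up to a constant, for the inverse problem and for both weighted fitting problems, with no restriction on the weights or on the number of thresholds. We do not reach $O(\log n)$.

We start from the lopsided expander decomposition of Bringmann et al. (2025). In a lopsided expander, the logarithm of the mass outside a growing ball doubles at regular intervals. About $\log\log n$ doublings are needed to reach every vertex, and this is the source of Seymour's factor. Our proof has two new parts. First, we show that half of the mass lies in a ball whose radius is only about the square root of this estimate, by transporting mass at all scales simultaneously. Second, we show that the remaining vertices can be cut off cheaply, at random moments chosen with knowledge of all later thresholds. The tools borrowed from elsewhere are credited where they are used.

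Section 2 reduces the inverse problem to a cut problem. Section 3 constructs the decomposition, Section 4 completes the rounding and states the theorems, and Section 5 lists open questions.

Input data are rational. In running times, an arithmetic operation on real numbers, an evaluation of $\exp$ or $\ln$, and a draw of a uniform random number each count as one step.

## 2 Inverse maximum capacity path problem with several measured routes

### 2.1 Reduction to nested multicut

Let $G=(V,E)$ be an undirected graph with capacities $w$, bounds $b^-,b^+\ge0$ and unit costs $c^-,c^+\ge 0$. The capacity of a path is the least capacity of its edges. We are given paths $P_1,\dots,P_k$ and numbers $p_1,\dots,p_k$. A vector $w^*$ is feasible if $w-b^-\le w^*\le w+b^+$ and, under $w^*$, each $P_i$ has capacity $p_i$ and is a maximum capacity path between its ends. We minimize
$$\sum_{e\in E}\big[c^-(e)\max\{w(e)-w^*(e),0\}+c^+(e)\max\{w^*(e)-w(e),0\}\big].$$
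For $k=1$ this is the version with a fixed objective value in Yang and Zhang (2007).

*Definition 1.* An instance of *nested multicut* is an undirected multigraph whose edges have costs $c(e)\in[0,\infty]$ and levels in $\{1,\dots,h\}$, together with pairs of vertices, called demands, which also have levels. Let $G_t$ be the graph of the edges of level at least $t$. An edge set $F$ is feasible if, for every $t$, each demand of level $t$ is disconnected in $G_t-F$. We minimize $c(F)$.

**Lemma 1.** *In polynomial time we can either find the inverse problem infeasible or construct a nested multicut instance and a number $C_0\ge0$ with the following property. A feasible vector of cost $C$ gives a feasible set of cost at most $C-C_0$, and a feasible set of finite cost $C'$ gives a feasible vector of cost at most $C'+C_0$.*

**Proof:** Let $l(e)$ be the largest of $w(e)-b^-(e)$ and the $p_i$ with $e\in P_i$. Then $w^*$ is feasible exactly when $l\le w^*\le w+b^+$ and the ends of each $P_i$ are disconnected in $\{e\mid w^*(e)>p_i\}$.

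Put $w'=\max\{w,l\}$. The problem is infeasible unless $w'\le w+b^+$. Replacing $w^*$ by $\min\{w^*,w'\}$ keeps it feasible and does not raise its cost. So we may assume $l\le w^*\le w'$. The cost is then $C_0+\sum c^-(e)(w'(e)-w^*(e))$, where $C_0=\sum c^+(e)(w'(e)-w(e))$.

Let $\pi_1<\dots<\pi_h$ be the distinct $p_i$, and let $\pi_{h+1}=\infty$. Whenever $\pi_t<w'(e)$, make a copy of $e$ of level $t$. Its cost is $c^-(e)(\min\{\pi_{t+1},w'(e)\}-\pi_t)$ if $\pi_t\ge l(e)$, and $\infty$ otherwise. The ends of $P_i$ form a demand of the level $t$ with $\pi_t=p_i$.

Given $w^*$, delete the copies of $e$ with $\pi_t\ge w^*(e)$. They cost at most $c^-(e)(w'(e)-w^*(e))$. Every edge remaining in $G_t$ has $w^*(e)>\pi_t$, so the deleted set is feasible.

Given $F$, let $t(e)$ be the first $t$ for which the ends of $e$ are disconnected in $G_t-F$, or $h+1$ if there is none. Put $w^*(e)=\min\{w'(e),\pi_{t(e)}\}$. All copies of $e$ of level at least $t(e)$ lie in $F$, which gives $w^*\ge l$ and the cost bound. An edge with $w^*(e)>\pi_t$ has its ends connected in $G_t-F$. Hence $w^*$ is feasible. □

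*Remark 1.* With $w\equiv b^-\equiv1$ and all $p_i=0$, the inverse problem is minimum multicut with edge costs $c^-$.

### 2.2 The linear program

Let $n$ bound the numbers of vertices, edges, levels and demands of a nested multicut instance. We may take $n$ larger than any fixed constant. Put
$$\varepsilon=\frac1n,\quad L=3\ln n,\quad J=\lceil\log_2L\rceil+1,\quad K=C\sqrt{J\ln J},\quad \psi=K\varepsilon,\quad \rho=\frac1{12},$$
where $C$ is an absolute constant fixed in Lemma 6. For large $n$ we have $K\le J$, and $e^{aK}$ exceeds any fixed power of $J$ when $a>0$ is fixed. Also $KL=O(R(n))$.

The linear relaxation minimizes $\sum c(e)x_e$ over lengths $x_e\in[0,1]$ that vanish on edges of infinite cost. It requires each demand of level $t$ to have distance at least 1 in $G_t$. It is solvable in polynomial time, and its value $W$ is a lower bound on the optimum. If it is infeasible, no solution has finite cost. If $W=0$, we delete the edges with $x_e>0$. So assume $0<W<\infty$.

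Edges with $x_e\le1/(2n)$ receive length 0 and are called *null*. They will never be deleted. For every other edge, round $2x_e$ up to a multiple of $\varepsilon$, which is at most $4x_e$. Subdivide that edge into edges of length $\varepsilon$, each with the original cost and level. Demands still have distance at least 1, and it suffices to solve the subdivided instance. From now on $V$ is its vertex set, so $|V|\le3n^2$.

The *mass* $m(v)$ is $W/n$ plus the cost of the non-null edges at $v$. Then
$$\varepsilon\, m(V)\le11W,\qquad m(V)\le e^L\min_v m(v).\tag{1}$$

We call $t$ the *time*. Let $d_t$ be the distance in $G_t$, truncated at 1, and let $B_t(u,r)$ be its closed balls. Note that $d_t$ is nondecreasing in $t$. A set is *closed* at time $t$ if no null edge of $G_t$ leaves it. We write $c_t(S,S')$ for the cost of the edges of $G_t$ between $S$ and $S'$.

Our aim is a set $F$ of cost $O(KLW)$ such that every component of every $G_t-F$ has $d_t$-diameter less than 1. Ordinary region growing gives a weaker bound, which we shall use on a small fraction of the mass.

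**Lemma 2.** *Let $Y$ be closed at time $t_0$. We can split $Y$ successively at the times $t\ge t_0$, cutting edges of total cost $O(\varepsilon L^2m(Y))$, so that at each time $t$ all parts have $d_t$-diameter less than 1.*

**Proof:** Suppose a part $Q$ contains two vertices at distance 1. For one of them, say $u$, the ball $B_t(u,1/3)$ holds at most half of $m(Q)$. Increase the radius from 0 to $1/3$ in steps of $\varepsilon$. By (1), some step multiplies the mass of $S=Q\cap B_t(u,r)$ by only $1+O(\varepsilon L)$. Then $c_t(S,Q\setminus S)=O(\varepsilon L\,m(S))$, and we split off $S$. Each vertex is split off $O(L)$ times. □

## 3 Splitting the network along sparse sets

For $\beta>0$, a closed nonempty subset $S$ of a closed set $Y$ is *$\beta$-sparse in $Y$* at time $t$ if
$$c_t(S,Y\setminus S)<\beta\, m(S)\ln\frac{m(Y)}{m(S)}.$$
This is the lopsided sparsity of Bringmann et al. (2025), and we use their potential argument. Splitting off $S$ lowers the sum of $m(Q)\ln m(Q)$ over the parts by at least $m(S)\ln(m(Y)/m(S))$. Hence, if $Y$ is divided into parts $Q$ by repeatedly splitting off $\beta$-sparse sets, the cut edges cost at most
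$$\beta\sum_Q m(Q)\ln\frac{m(Y)}{m(Q)}.\tag{2}$$

### 3.1 Finding a sparse set or a core

*Definition 2.* A set $Y$ has a *core* at time $t$ if $m(Y\cap B_t(o,\rho/4))\ge m(Y)/2$ for some vertex $o$.

In this subsection $t$ and a closed set $Y$ are fixed, and $\beta=\psi/4$. Contract the null edges of $G_t$ in $Y$, and let $\mu=m/m(Y)$.

Choose a random edge $e$ as follows. Each non-loop edge of $G_t$ inside $Y$ has probability $2c(e)/m(Y)$. The remaining probability is put on loops so that a uniformly chosen end of $e$ has law $\mu$. This is possible by the definition of $m$. An independent uniform sign $\sigma$ names the chosen end.

We write $H$ for entropy and $I$ for mutual information, with natural logarithms. Let $A$ be a finite random variable given jointly with a vertex $x$ of law $\mu$. Draw $(e,\sigma)$ conditionally on the chosen end being $x$, independently of $A$ given $x$, and put $D=\mathbb E[\sigma\mid e,A]$. The chain rule gives
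$$I(A;x)=I(A;e)+\mathbb E\,\varphi(D),\qquad \varphi(z)=\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big].\tag{3}$$
Here $\varphi$ is convex, $\varphi(z)\ge z^2/2$ and $\varphi'=\operatorname{artanh}$. To *test* $A$ means to check whether one of the sets $\{x\mid\Pr(A=a\mid x)>r\}$ is $\beta$-sparse in $Y$.

**Lemma 3.** *If the test finds no sparse set, then $\mathbb E|D|\ge\beta I(A;x)$.*

**Proof:** Let $f_a(x)=\Pr(A=a\mid x)$ and $S_{a,r}=\{f_a>r\}$. The functional $\operatorname{Ent}f=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$ is convex and homogeneous, hence subadditive. Also $\operatorname{Ent}1_S=\mu(S)\ln(1/\mu(S))$. Therefore
$$\mathbb E|D|=\sum_a\sum_{e=uv}\frac{c(e)}{m(Y)}|f_a(u)-f_a(v)|=\sum_a\int_0^1\frac{c_t(S_{a,r},Y\setminus S_{a,r})}{m(Y)}\,dr\ge\beta\sum_a\operatorname{Ent}f_a=\beta I(A;x).\quad\square$$

**Lemma 4.** *Let $|z|\le1$, $|\zeta|\le\frac12$, $0<\alpha\le\frac12$ and $z'=(1-\alpha)z-\alpha\zeta$. Then*
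$$\varphi(z)-\varphi(z')\ge\alpha(\zeta z+z^2/2)-5\alpha^2.$$

**Proof:** The power series shows that $|\operatorname{artanh}s-s|\le s\operatorname{artanh}s$ for $|s|<1$. Hence $(s+\zeta)\operatorname{artanh}s\ge g(s):=\zeta s+s^2/2$. By convexity,
$$\varphi(z)-\varphi(z')\ge(z-z')\operatorname{artanh}z'=\frac{\alpha}{1-\alpha}(z'+\zeta)\operatorname{artanh}z'\ge\frac{\alpha}{1-\alpha}\,g(z').$$
It remains to use $|g|\le1$, $|g'|\le3/2$ and $|z-z'|\le3\alpha/2$. □

The next lemma is a weak form of the exponential functional representation of Li and El Gamal (2018).

**Lemma 5.** *Let a joint law $p$ of finite random variables $(y,a)$ be given. Let $U=(U_b)$ be independent standard exponential variables, independent of $y$, and let $a$ be the $b$ that minimizes $U_b/p(b\mid y)$. Then $(y,a)$ has law $p$, and $H(a\mid U)\le2I(y;a)+3$.*

**Proof:** Given $y$, the minimum is a standard exponential variable $\xi$, independent of the minimizer, and the minimizer has law $p(\cdot\mid y)$. Given also $a$ and $\xi$, each other $U_b$ is $\xi p(b\mid y)$ plus a standard exponential variable.

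Let $r$ be the rank of $a$ when the values $U_b/p(b)$ are put in increasing order. Each $b$ precedes $a$ with probability at most $p(b)\xi\,p(a\mid y)/p(a)$. So $\mathbb E[r\mid y,a]\le1+p(a\mid y)/p(a)$, and Jensen's inequality gives $\mathbb E\ln r\le I(y;a)+\ln2$. Finally $H(a\mid U)\le H(r)\le\mathbb E\ln(r(r+1))\le2\,\mathbb E\ln r+\ln2$. □

**Lemma 6.** *If $C$ is large enough, then in expected polynomial time we can find a core of $Y$ or a $(\psi/4)$-sparse set in $Y$.*

**Proof:** We look for a core directly, and suppose there is none. The algorithm below stops as soon as a test finds a sparse set. Put $q=\lceil\ln L/\ln J\rceil+1=O(J/\ln J)$. Let $s_j=\lceil\beta^{-2}J^{1-j}\rceil$ for $1\le j<q$, and $s_q=0$. Since $\beta^2L\le1$, we have $s_j\le2\beta^{-2}J^{1-j}$.

*Step 1: a random walk.* One step from $x$ draws $(e,\sigma)$ given $x$ and then redraws $\sigma$ uniformly. This walk is reversible. Let $y=y_0,y_1,\dots$ be the walk started from $\mu$. Test $A=y$ against $x=y_s$ for each $s\le s_1$, and suppose that no sparse set is found.

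Write $I_s=I(y;y_s)$. By (3) and Lemma 3, $I_{s+1}\le I_s-\beta^2I_s^2/2$. Hence $I_s\le2/(\beta^2s)$.

Put $a_j=y_{s_j}$ and $A_j=(a_1,\dots,a_j)$, so that $a_q=y$. By the Markov property,
$$I(y;A_j)=I(y;a_j)\le2J^{j-1}.$$
For $j=q$ this follows from $H(y)\le L\le J^{q-1}$.

*Step 2: nested labels.* Generate $a_1,\dots,a_q$ in this order. For $a_j$, apply Lemma 5 to the law of $(y,a_j)$ given $A_{j-1}$, with fresh exponential variables. Let $U$ collect all these variables. The joint law of the $a_j$ is unchanged. For fixed $U$ every $A_j$ is a function of $y$, and by the chain rule
$$H(A_j\mid U)\le2I(y;A_j)+3j\le7J^{j-1}.\tag{4}$$

*Step 3: reducing the information in all labels at once.* Fix $U$. We maintain the joint law of $y$ and a vertex $x$ of law $\mu$, starting from $x=y$. Put
$$\Theta=12q\ln J/\beta,\qquad M=\lceil500\Theta^2\rceil,\qquad\alpha=\Theta/M,$$
and perform $M$ rounds.

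A round first tests $A_1,\dots,A_q$ against $x$. Then it draws $(e,\sigma)$ given $x$. The variables $D_j=\mathbb E[\sigma\mid e,A_j]$ form a martingale in $j$, with $D_0=0$. Let $\Delta_j=D_j-D_{j-1}$ and define
$$\zeta=\frac1{4q}\sum_{j=1}^q\big(\operatorname{sgn}\Delta_j-\mathbb E[\operatorname{sgn}\Delta_j\mid e,A_{j-1}]\big).$$
This is a function of $(e,y)$ with $|\zeta|\le\frac12$ and $\mathbb E[\zeta\mid e]=0$. Orthogonality of martingale differences and Lemma 3 give
$$\mathbb E\zeta^2\le\frac1{16q},\qquad \mathbb E[\zeta D_j]=\frac1{4q}\sum_{i\le j}\mathbb E|\Delta_i|\ge\frac{\mathbb E|D_j|}{4q}\ge\frac{\beta}{4q}I(A_j;x).\tag{5}$$
With probability $\alpha$, replace $\sigma$ by a new sign of conditional mean $-\zeta$. Let $x'$ be the end of $e$ now chosen. It is the $x$ of the next round.

The sign is still uniform given $e$, so $x'$ has law $\mu$. Its mean given $(e,A_j)$ is $D_j'=(1-\alpha)D_j-\alpha\,\mathbb E[\zeta\mid e,A_j]$. Since $x'$ is a function of $e$ and the sign, $I(A_j;x')\le I(A_j;e)+\mathbb E\varphi(D_j')$. By (3), (5) and Lemma 4,
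$$I(A_j;x')\le\Big(1-\frac{\alpha\beta}{4q}\Big)I(A_j;x)-\frac\alpha2\,\mathbb ED_j^2+5\alpha^2.\tag{6}$$

Suppose all rounds pass their tests. As $5\alpha^2M\le0.01$, at the end
$$I(A_j;x)\le J^{-3}H(A_j)+0.01\qquad(j=1,\dots,q).\tag{7}$$
Summing (6) for $j=q$ also shows that $\sum\alpha\,\mathbb ED_q^2\le3L$, where the sum is over the rounds. One round changes $\mathbb E\,d_t(x,y)$ by at most $\frac\varepsilon2\mathbb E|D_q'-D_q|\le\frac{\varepsilon\alpha}2\,\mathbb E(|D_q|+|\zeta|)$. By the Cauchy–Schwarz inequality and (5), at the end
$$\mathbb E\,d_t(x,y)\le\frac\varepsilon2\Big(\sqrt{3L\Theta}+\frac{\Theta}{4\sqrt q}\Big)=O\Big(\frac{\sqrt{J\ln J}}K\Big).\tag{8}$$
Here we used $\varepsilon\Theta=48q\ln J/K$ and $\varepsilon=1/n$.

*Step 4: a sparse set is found with probability at least $1/4$.* Let $p$ be the probability over $U$ that Step 3 finds one. For those $U$, take $x$ independent of $y$ with law $\mu$. For the other $U$, take the final $x$ of Step 3. Now regard $U$ as random. Then $x$ is independent of $U$, so (4) and (7) give
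$$I(x;A_j)\le I(x;A_j\mid U)\le7J^{j-4}+0.01.\tag{9}$$

Let $d'=\min\{d_t,\rho/4\}$, and let $f=d'(v,\cdot)$ for a fixed vertex $v$. We use the forward and backward martingale decomposition of Lyons and Zheng (1988). If $e_r$ is the edge used from $y_r$ to $y_{r+1}$ and $\bar f(e_r)$ is the mean of $f$ on its ends, then
$$f(y_s)-f(y_0)=\sum_{r<s}\big(f(y_{r+1})-\bar f(e_r)\big)-\sum_{r<s}\big(f(y_r)-\bar f(e_r)\big).$$
The first sum is a martingale with increments at most $\varepsilon/2$ in absolute value, and so is the second in reversed time. By Hoeffding's lemma and the Cauchy–Schwarz inequality, $\mathbb E\,e^{\lambda(f(y_s)-f(y_0))}\le e^{\lambda^2\varepsilon^2s/2}$ for all $\lambda$.

The Donsker–Varadhan inequality says that $\mathbb E\,\Phi(x,B)\le I(x;B)+\max_v\ln\mathbb E\,e^{\Phi(v,B)}$ for any function $\Phi$. Apply it to $B=(a_j,a_{j-1})$ and optimize $\lambda$. With (9) we get
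$$\mathbb E\,d'(x,a_{j-1})-\mathbb E\,d'(x,a_j)\le\varepsilon\sqrt{2s_{j-1}I(x;A_j)}\le\frac8K\sqrt{7J^{-2}+0.01J^{2-j}}.$$
The sum over $2\le j\le q$ is $O(1/K)$. Together with (8), for large $C$ this gives $\mathbb E\,d'(x,a_1)\le p\rho/4+\rho/40$.

On the other hand $I(x;a_1)\le0.02$. By Pinsker's inequality, the law of $(x,a_1)$ is within total variation distance $0.1$ of $\mu\times\mu$. Since $Y$ has no core, $d_t(x,a_1)>\rho/4$ with probability at least $0.4$. So $\mathbb E\,d'(x,a_1)\ge\rho/10$, and hence $p\ge1/4$.

We repeat Steps 2 and 3 until they succeed. For fixed $U$, each $A_j$ takes at most $|Y|$ values, so all the laws involved are tables of polynomial size. □

### 3.2 Regular clusters

Let $i_0=\lceil5\log_2J\rceil$. We call the integers $i_0\le i\le J$ *classes*, and put $\Lambda_i=2^i/J^2$. For a closed set $Y$ at time $t$, let $\nu=m/m(Y)$ on $Y$, and let $g_i(u)$ be the least $r$ with $\nu(B_t(u,r))>e^{-\Lambda_i}/2$. Then $|g_i(u)-g_i(v)|\le d_t(u,v)$.

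We call $Y$ *regular* at time $t$ if it has passed the following checks.

- (R1) $Y$ has a core.
- (R2) No set $\{u\in Y\mid f(u)>r\}$ is $\psi$-sparse in $Y$, where $f$ is $d_t(\cdot,z)$ or $d_t(\cdot,z)-d_{t'}(\cdot,z)$ with $z\in V$ and $t'<t$.
- (R3) For each class $i$ and each nonempty $S=\{u\in Y\mid g_i(u)>r\}$ with $r\ge\rho/2$, divide $S$ into parts with cores by repeated use of Lemma 6. None of these parts is $\psi$-sparse in $Y$.

Only polynomially many sets are involved. A failed check yields a $\psi$-sparse set in $Y$, by Lemma 6 in the case of (R1).

Start from $\mathcal P_0=\{V\}$. Obtain $\mathcal P_t$ from $\mathcal P_{t-1}$ by splitting off such sets until every cluster is regular at time $t$. Let $F_0$ consist of the edges of $G_t$ that join different clusters of $\mathcal P_t$, for all $t$. By (1) and (2),
$$c(F_0)\le\psi\,m(V)L\le11KLW.\tag{10}$$

The next lemma is the usual ball growing estimate for lopsided expanders.

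**Lemma 7.** *Let $f$ be a function on $Y$ with $|f(u)-f(v)|\le2d_t(u,v)$, let $\Lambda\ge0$, and put $N(r)=\Lambda+\ln(1/\nu(f>r))$. Suppose every nonempty $S=\{f>r\}$ with $r\ge r_0$ has $c_t(S,Y\setminus S)\ge\frac\psi4m(S)N(r)$. Then $N(r_0+s)\ge e^{Ks/32}N(r_0)$ for all $s\ge2\varepsilon$.*

**Proof:** The edges leaving $S=\{f>r\}$ end in $\{f>r-2\varepsilon\}$. So the latter set has mass at least $(1+\psi N(r)/4)\,m(S)$. Also $\psi N(r)/4\le1$, because $c_t(S,Y\setminus S)\le m(S)$. Hence $N(r-2\varepsilon)\le(1-\psi/8)N(r)$. Apply this $\lfloor s/2\varepsilon\rfloor\ge s/4\varepsilon$ times. □

In a regular cluster, Lemma 7 applies with $\Lambda=0$ to all the functions in (R2). Condition (R3) shows that very little mass is far from every heavy ball.

**Lemma 8.** *If $Y$ is regular, then $\nu(g_i>\rho)\le\exp(-2^{i+1})$ for every class $i$.*

**Proof:** Take $S=\{g_i>r\}$ as in (R3), with parts $Q$. Half of the mass of $Q$ lies in $B_t(u,\rho/2)$ for some $u\in Q$. Since $g_i(u)>\rho/2$, we get $\nu(Q)\le e^{-\Lambda_i}$.

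Write $\Sigma=\sum_Qm(Q)\ln(1/\nu(Q))$. No part is $\psi$-sparse in $Y$, and by (2) the edges between parts cost at most $\psi\Sigma/4$. So
$$\psi\Sigma\le\sum_Qc_t(Q,Y\setminus Q)\le c_t(S,Y\setminus S)+\psi\Sigma/2.$$
As $\Sigma\ge m(S)\max\{\Lambda_i,\ln(1/\nu(S))\}$, Lemma 7 applies with $\Lambda=\Lambda_i$ and $r_0=s=\rho/2$. It gives $\ln(1/\nu(g_i>\rho))\ge\Lambda_i(e^{K\rho/64}-1)\ge2J^2\Lambda_i$. □

## 4 Separating the vertices that leave the core

The partitions $\mathcal P_1,\dots,\mathcal P_h$ are now fixed. Their clusters have cores but may have large diameter. We first choose centres and a hierarchy of times, then describe the additional cuts, and finally bound their cost.

### 4.1 Phases and good vertices

A *phase* begins with a cluster $X$ of some $\mathcal P_{t_0}$. For $t\ge t_0$, let $X_t$ be the cluster of $\mathcal P_t$ inside $X$ with mass more than $m(X)/2$. Let $t_1\le h$ be the last time at which it exists, and put $X_{t_1+1}=\emptyset$.

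Every cluster of $\mathcal P_1$ begins a phase. For $t_0\le t\le t_1$ with $t<h$, so does every cluster of $\mathcal P_{t+1}$ inside $X_t$ other than $X_{t+1}$. Thus each cluster of each $\mathcal P_t$ is the set $X_t$ of exactly one phase.

Fix a phase. Let $\mu=m/m(X)$ on $X$ and $\nu_t=m/m(X_t)$ on $X_t$, so that $\mu\le\nu_t\le2\mu$ on $X_t$. For $u\in X$, let $\tau=\tau(u)$ be the last time with $u\in X_\tau$, and put
$$\ell(u)=\ln\frac1{\mu(X_\tau\setminus X_{\tau+1})}.$$
If $u$ enters another phase, that phase begins with a subset of $X_\tau\setminus X_{\tau+1}$ of mass at most $m(X)/2$. In its last phase $\ell(u)\le\ln2$. By (1),
$$\sum_{\text{phases containing }u}(1+\ell(u))=O(L).\tag{11}$$

*Centres.* Let $o$ be the centre of a core of $X_{t_1}$ at time $t_1$. Choose sets $Z_{i_0}\subseteq\dots\subseteq Z_J$ containing $o$, so that $Z_i$ meets every set $X\cap B_t(u,\rho)$ of $\mu$-measure at least $e^{-\Lambda_i}/4$. There are at most $3n^3$ such sets, so the greedy algorithm adds $O(Le^{\Lambda_i})$ vertices for class $i$. Since $\Lambda_i\ge J^3$,
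$$\ln|Z_i|\le2\Lambda_i.$$

*Times.* Give each $t\in[t_0,t_1]$ the weight
$$\frac1n+\mu(X_t\setminus X_{t+1})+\sum_i\frac1{|Z_i|}\sum_{z\in Z_i}\sum_{u\in X_t}\mu(u)\big(d_t(u,z)-d_{t-1}(u,z)\big),$$
omitting the last term for $t=t_0$. The total weight is at most $J+2$. Lay out half-open intervals of these lengths consecutively on the real line.

Put $\gamma_i=2^{-2^i}$. Let $T_i$ consist of $t_0$ and the times whose interval contains a multiple of $\gamma_i$. These sets increase with $i$. The first contains $t_1$, the last contains every time of the phase, and $|T_i|\le\exp(2^i)$. The *class* of $t$ is the least $i$ with $t\in T_i$.

A *gap* of $T_i$ is the set of times strictly between two consecutive elements. The smaller of the two is its *left end*. Each gap has weight at most $\gamma_i$.

Put $\eta=\rho/(2J)$ and $\delta=81/K$.

*Definition 3.* A vertex $u\in X$ is *good* if the following hold for all times $t\le\tau(u)$ of the phase.

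- (G1) If $t\in T_{i_0}$, then $d_t(u,o)\le2\rho$.
- (G2) If $t\in T_i$, then $d_t(u,Z_i)\le\rho$.
- (G3) If $t\in T_{i+1}$ lies in a gap of $T_i$ with left end $t'$, then $d_t(u,z)-d_{t'}(u,z)\le\delta$ for all $z\in Z_{i+1}$.
- (G4) If $t$ is the last time in a gap of $T_i$ with left end $t'$, then $d_t(u,z)-d_{t'}(u,z)\le\eta$ for all $z\in Z_{i+1}$.

**Lemma 9.** *The vertices that are not good have $\mu$-measure at most $L^{-2}$.*

**Proof:** The core of $X_{t_1}$ lies in $X_t\cap B_t(o,\rho/4)$ for every $t$ in the phase. So $\nu_t(d_t(\cdot,o)>\rho/4)\le3/4$. By Lemma 7,
$$\nu_t(d_t(\cdot,o)>2\rho)\le\exp\big(-e^{K\rho/32}\ln\tfrac43\big)\le\exp(-2^{i_0+1}).$$
Summing over $T_{i_0}$, (G1) fails on measure at most $\exp(-2^{i_0})$.

If $g_i(u)\le\rho$ in the cluster $X_t$, then $Z_i$ meets $B_t(u,\rho)$. By Lemma 8, (G2) fails for class $i$ on measure at most $\exp(-2^i)$.

Now let $t$ lie in a gap of $T_i$ with left end $t'$, let $z\in Z_{i+1}$, and put $f=d_t(\cdot,z)-d_{t'}(\cdot,z)\ge0$. The weight of the gap gives $\sum_{u\in X_t}\mu(u)f(u)\le|Z_{i+1}|\gamma_i$. By Markov's inequality,
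$$\nu_t(f>\eta/2)\le4|Z_{i+1}|\gamma_i/\eta\le\exp(-2^{i-1}).\tag{12}$$
Lemma 7 with $r_0=\eta/2$ and $s=80/K$ yields $\nu_t(f>\delta)\le\exp(-6\cdot2^i)$. Summing over $t\in T_{i+1}$ and $z\in Z_{i+1}$, (G3) fails for class $i$ on measure at most $\exp(-2^i)$.

Lemma 7 with $r_0=s=\eta/2$ and (12) yield
$$\nu_t(f>\eta)\le\nu_t(f>\eta/2)\exp(-2^iK\eta/128)\le\nu_t(f>\eta/2)\exp(-2^i/J).$$
Take $t$ to be the last time of the gap. For fixed $u$ and $z$, the increments $f(u)$ over the different gaps add up to at most 1. So the sum of $\nu_t(f>\eta/2)$ over the gaps is at most $4/\eta$. Hence (G4) fails for class $i$ on measure at most $4|Z_{i+1}|\eta^{-1}\exp(-2^i/J)\le\exp(-2^i/(2J))$.

Since $2^i\ge J^5$, the total is at most $4J\exp(-J^4/2)\le L^{-2}$. □

### 4.2 The random cuts

We use truncated exponential variables, as in Bartal (1996). If $\xi$ is exponential with rate $\lambda$, conditioned on $\xi\le b$, and $\lambda b\ge1$, then its density gives
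$$\Pr(r<\xi\le r+s)\le\lambda s\big(\Pr(\xi>r)+2e^{-\lambda b}\big)\qquad\text{for all } r \text{ and all } s\ge0.\tag{13}$$

Put $\kappa=(\ln J)/\rho$ and $\lambda_i=2^{i+1}/\eta$. Draw the following independently.

- For each class $j$, a threshold $\theta_j\in[4\rho,5\rho]$, where $\theta_j-4\rho$ is exponential with rate $\kappa$, conditioned to be at most $\rho$.
- For each time $t$, of class $i$, a variable $\xi_t$ that is exponential with rate $\lambda_i$, conditioned to be at most $\eta$.
- For each time $t$, of class $i$, a uniform radius $r_t\in[\rho,2\rho]$ and a uniformly random order of $Z_i$.

Every vertex of $X$ starts in the *state* $(i_0,o)$. At a time $t$ of class $i$, a vertex $u\in X_t$ in state $(j,z)$ is *caught* if
$$d_t(u,z)+\xi_t\ge\theta_j+2\eta i.\tag{14}$$
If $u$ is caught, $i>j$ and $d_t(u,Z_i)\le r_t$, its new state is $(i,z')$. Here $z'$ is the first vertex of $Z_i$ in the random order that lies within distance $r_t$ of $u$. This is the selection rule of Călinescu et al. (2005).

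Any other caught vertex enters the state "reserve $t$" and keeps it for the rest of the phase. We apply Lemma 2, from time $t$ on, to the set of vertices in that state.

After the update at time $t$, delete the edges of $G_t$ inside $X_t$ whose ends have different states. Delete also the edges cut by Lemma 2. The ends of a null edge of $G_t$ have had identical distances up to time $t$, so they have the same state. Thus the reserve sets are closed and no null edge is deleted.

For a vertex $u$, let $\tau_i$ be the last element of $T_i$ not exceeding $\tau(u)$. For $i>i_0$, call $(\tau_{i-1},\tau_i]$ the *$i$th period* of $u$.

**Lemma 10.** *A good vertex never enters a reserve state. It is caught only during its periods and at most once in each. A catch in the $i$th period occurs at a time of class $i$, and has probability at most $3\kappa\delta$.*

**Proof:** We show by induction that if $u$ takes a state $(j,z)$, then it does so by time $\tau_j$ and
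$$d_{\tau_j}(u,z)\le2\rho+\delta.\tag{15}$$
For the initial state this is (G1). Since $2\rho+\delta+\eta<4\rho$, (15) implies that $u$ is not caught in this state up to time $\tau_j$.

Suppose it is caught at a time $t$ in its $i$th period, so $i>j$. The class of $t$ is at least $i$, by the definition of $\tau_{i-1}$. If it were larger, $t$ would lie in a gap of $T_i$ that ends before $\tau_i$ and has left end $t'\ge\tau_j$. Then (G4) and (14) would give
$$d_{t'}(u,z)\ge d_t(u,z)-\eta\ge\theta_j+2\eta i.$$
By (15) this forces $t'>\tau_j$. But then $u$ would have been caught at $t'$, whose class is at most $i$. So $t$ has class $i$.

By (G2), $u$ receives a state $(i,z')$, and $d_{\tau_{i-1}}(u,z')\le d_t(u,z')\le2\rho$. Then (G3) gives (15) for the new state. This proves all the claims except the probability bound.

Fix $j<i$ and condition on all random choices except $\theta_j$. They determine whether $u$ ever takes a state $(j,z)$, and they determine $z$. If it does, put
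$$\Gamma=\max_{\tau_j\le t\le\tau_{i-1}}\big(d_t(u,z)+\xi_t-2\eta\cdot\operatorname{class}(t)\big).$$
The vertex is still in this state after time $\tau_{i-1}$ exactly when $\theta_j>\Gamma$. If it is then caught in the $i$th period, (G3) gives
$$\theta_j\le d_{\tau_{i-1}}(u,z)+\delta+\eta-2\eta i\le\Gamma+\delta.$$
By (13), this has probability at most $\kappa\delta(\Pr(\theta_j>\Gamma)+2/J)$. Remove the conditioning and sum over $j$. As $u$ has only one state after time $\tau_{i-1}$, the sum is at most $3\kappa\delta$. □

**Lemma 11.** *The edges deleted in a phase have expected cost $O\big(\varepsilon K\sum_{u\in X}m(u)(1+\ell(u))\big)$.*

**Proof:** Let $uv$ be a non-null edge of $G_t$ inside $X_t$, where $t$ has class $i$. Suppose $u$ and $v$ have the same state $(j,z)$ just before time $t$, and condition on the past.

Their distances to $z$ differ by at most $\varepsilon$. By (13), exactly one of them is caught with probability at most
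$$\lambda_i\varepsilon\big(\Pr(u\text{ or }v\text{ is caught})+2\exp(-2^{i+1})\big).$$

Suppose both are caught. Sort $Z_i$ by distance to $\{u,v\}$. The $a$th centre can be the first to separate them only if it precedes the $a-1$ nearer centres in the random order, and $r_t$ falls in an interval of length at most $\varepsilon$. So they receive different states with probability at most $(\varepsilon/\rho)(1+\ln|Z_i|)\le\lambda_i\varepsilon$.

Let $\Lambda(u)$ be the sum of $\lambda_{\operatorname{class}(t)}$ over the times $t$ at which $u$ is caught. We have $\sum_i2|T_i|\lambda_i\exp(-2^{i+1})\le1$. Summing over edges and times, and adding the cost of Lemma 2, the expected cost is
$$O(\varepsilon)\sum_{u\in X}m(u)\big(1+\mathbb E\Lambda(u)+L^2\Pr(u\text{ enters a reserve state})\big).$$
Every vertex is caught at most $J$ times, so $\Lambda(u)\le J\lambda_J=O(L^2)$. By Lemma 9, the vertices that are not good contribute $O(\varepsilon\,m(X))$.

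Let $u$ be good. Its $i$th period is nonempty only if $\tau(u)\notin T_{i-1}$. The time $\tau(u)$ has weight at least $e^{-\ell(u)}$, so in that case $e^{-\ell(u)}<\gamma_{i-1}$ and $2^i<3\ell(u)$. By Lemma 10,
$$\mathbb E\Lambda(u)\le3\kappa\delta\sum_{2^i<3\ell(u)}\lambda_i=O\Big(\frac{J\ln J}K\,\ell(u)\Big)=O(K\ell(u)).\quad\square$$

### 4.3 The approximation ratio

Let $F$ consist of $F_0$ and the edges deleted in all phases. A component of $G_t-F$ lies in the set $X_t$ of one phase, and all its vertices have the same state.

If the state is $(j,z)$, each of these vertices was either not caught at time $t$ or has just received $z$. In both cases its distance to $z$ is less than $6\rho=1/2$. If it is a reserve state, Lemma 2 applies. So every component has $d_t$-diameter less than 1, and $F$ is feasible.

By (1), (10), (11) and Lemma 11, the expected cost of $F$ is $O(KLW)$. We have proved the following.

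**Theorem 1.** *Consider an undirected nested multicut instance with at most $n$ vertices, edges, levels and demands, whose linear relaxation has finite value $W$. A randomized algorithm always returns a feasible set, of expected cost $O(R(n))\,W$. It runs in expected polynomial time with unit-cost real arithmetic. In particular, the relaxation has integrality gap $O(R(n))$.*

The instance in Lemma 1 has size polynomial in $|V|+|E|+k$, and $R(n^{O(1)})=O(R(n))$. Hence:

**Theorem 2.** *Consider the inverse maximum capacity path problem in an undirected graph $(V,E)$, with $k$ given routes and route capacities, under weighted $l_1$ norm with bound constraints. Let $n=|V|+|E|+k$. A randomized algorithm either correctly reports infeasibility or returns a feasible vector of expected cost $O(R(n))$ times the optimum. It runs in expected polynomial time with unit-cost real arithmetic.*

### 4.4 Fitting ultrametrics with arbitrary weights

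In *weighted hierarchical correlation clustering* we seek partitions $\Pi_1,\dots,\Pi_h$ of a point set, each refining the previous one. For each pair $uv$ and each level $t$ there are two nonnegative penalties. We pay $a_t(uv)$ if $\Pi_t$ separates the pair and $b_t(uv)$ if it does not.

This is a nested multicut problem. For each $uv$ and $t$, take an edge $uv$ of cost $a_t(uv)$, a new vertex $u'$, an edge $uu'$ of cost $b_t(uv)$ and a demand $(u',v)$, all of level $t$. Given partitions, delete $uv$ if $\Pi_t$ separates the pair and $uu'$ otherwise. This set is feasible and has the same cost. Conversely, for feasible $F$, the components of the graphs $G_t-F$ induce partitions of cost at most $c(F)$.

Now let dissimilarities $D(uv)>0$ and weights $c(uv)\ge0$ be given. We seek an ultrametric $D^*$ minimizing
$$\sum c(uv)\,|D^*(uv)-D(uv)|\qquad\text{or}\qquad\sum c(uv)\,1[D^*(uv)\ne D(uv)].\tag{16}$$
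We recall the known reduction (Harb et al., 2005; Cohen-Addad et al., 2022). Let $D_1>\dots>D_r$ be the distinct input values, and clip $D^*$ to $[D_r,D_1]$. Between each two consecutive input values choose a uniform threshold, and round the values of $D^*$ up or down accordingly. This monotone map preserves ultrametrics and increases neither objective in expectation. So $D^*$ may be restricted to the input values.

Such an ultrametric corresponds to the partitions $\Pi_t$, $1\le t<r$, into the classes of the relation $D^*<D_t$. Let $D(uv)=D_s$. For the first objective, the penalty $c(uv)(D_t-D_{t+1})$ is paid for separating the pair at a level $t<s$, and for not separating it at a level $t\ge s$. For the second, $c(uv)$ is paid for separating it at level $s-1$, and for not separating it at level $s$. Theorem 1 now gives:

**Theorem 3.** *With arbitrary nonnegative weights, both ultrametric fitting problems (16) on $n$ points have randomized algorithms of expected ratio $O(R(n))$. So does weighted hierarchical correlation clustering with at most $n$ points and levels. The algorithms run in expected polynomial time with unit-cost real arithmetic.*

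## 5 Concluding remarks

The integrality gap of nested multicut now lies between $\Omega(\log n)$ and $O(\log n\sqrt{\log\log n\,\log\log\log n})$. We do not know which is closer to the truth. The value of $K$ is forced independently by Lemma 6 and by Lemma 11, so a better ratio by this method would need both to be improved.

Our ratio depends on the size of the network, and it would be useful to have one that depends only on the number $k$ of measurements. We have also assumed that each measurement reports the capacity of its route, and the proof uses a reversible walk. The problem in which only the routes are known, and the problem in directed networks, are not covered.
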